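\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{definition}{Definition}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\VoU}{\mathrm{VoU}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xs}{\mathbf{x}^{SE}}

\begin{document}
\title{A Square-Root Law for Unilateral Altruism\\ in Load Balancing Games with Equal Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Azad and Musacchio found a load balancing network in which two quantities are unbounded together: the Price of Anarchy $P$, and the Value of Unilateral Altruism (VoU), the factor by which a user can cut his own equilibrium cost by caring about others. We show that the first forces the second. We consider $n$ atomic users with equal demands, cross links of a common constant latency, and local latencies that are convex, strictly increasing and continuously differentiable. If the local links are identical and $P\ge 2n+1$, every user has $P/\sqrt{2n(P-1)}\le\VoU\le P$. The upper bound is tight. The lower bound is tight for two users, and asymptotically tight as $P/n\to\infty$. If the local links differ arbitrarily and $P\ge5n^2$, the worst-off user has $\VoU\ge\frac15\sqrt{P/n}$. Finally, for identical links with $P>1$, we let every user choose, in his own interest, the weight in $[0,1)$ that he gives to the others. This game has exactly one symmetric pure equilibrium, and its outcome is socially optimal.
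\end{abstract}

\section{Introduction}

Routing games in which each player splits a sizeable demand over a network go back at least to Orda, Rom and Shimkin \cite{ors}. Their inefficiency is usually measured by the Price of Anarchy (PoA) \cite{kp}. It is bounded for polynomial latencies of fixed degree \cite{rs}, and it is at most the number of players on parallel links \cite{harks}. In load balancing networks it is unbounded even with two players. As Kameda and Pourtallier \cite{kameda} show, the users forward traffic to one another, pay for the forwarding, and leave every load unchanged.

Azad, Altman and El-Azouzi \cite{aae} let a user minimize a weighted sum of all the users' costs, and observed numerically that more cooperation can lower his own cost. Azad and Musacchio \cite{am} introduced the Value of Unilateral Altruism (VoU) to measure this effect. With a specially designed ``elbow'' latency, they made both the VoU and the PoA of a load balancing network arbitrarily large.

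This leaves open whether the two quantities are related or merely share an example. \emph{Must a very inefficient equilibrium offer a large private reward to an altruist?} We show that it must, in load balancing networks with equal demands, a common constant cross latency and smooth convex local latencies. Once the PoA is large in terms of the number $n$ of users, the guaranteed reward has order $\sqrt{\mathrm{PoA}/n}$, and this order cannot be improved. For two users with identical links and a PoA of at least $5$, we find the exact extremes of the VoU. We then ask what happens when all users go after this reward. For identical links, the symmetric outcome is the social optimum.

Earlier work on altruism in congestion games mostly bounds the \emph{social} cost at given levels of altruism \cite{ck,ckks}. Social cost is also the criterion in Stackelberg routing, whether the leader is benevolent \cite{klo} or selfish \cite{gp}. Letchford, Korzhyk and Conitzer \cite{lkc} study how large a leader's own gain from commitment can be. We ask how large it has to be, and we know of no earlier bound of this kind in terms of the PoA. The idea that altruism may be chosen, or selected, for its material payoff comes from economics; see Rotemberg \cite{rot} and Bester and G\"uth \cite{bg}.

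Section \ref{s:model} gives the model, and Section \ref{s:ex} shows by an example why the argument of \cite{am} does not extend to other latencies. Section \ref{s:sym} establishes the square-root law for identical links, and Section \ref{s:het} treats non-identical links. Section \ref{s:choice} studies the strategic choice of altruism, and Section \ref{s:end} concludes. Full proofs are in the Appendix.

\section{Basic Definitions and System Model}\label{s:model}

\textbf{Load Balancing (LB) Network:} There are $n\ge2$ source nodes and one destination, and we write $k=n-1$ throughout. User $i$ sits at node $i$. All users have the same demand, which we normalize to $1$. Each node $j$ has a \emph{local link} to the destination, called link $j$, and a \emph{cross link} to every other source node. A second cross link on a route only adds to the cost of its user, so we omit such routes. A strategy of user $i$ is then a vector $x^i=(x^i_1,\dots,x^i_n)\ge0$ with sum $1$. His \emph{export} is $1-x^i_i$, and the \emph{load} of link $j$ is $x_j=\sum_i x^i_j$.

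\textbf{Latency function:} As in the examples of \cite{am}, all cross links have the same constant latency $c>0$. Link $j$ has a latency $T_j:[0,n]\to[0,\infty)$ that is convex, strictly increasing and continuously differentiable. These assumptions are part of the term ``LB network'' below. The elbow of \cite{am} is a limit of such functions. For a given profile $\x$ we write $\ell_j=T_j(x_j)$ and $g_j=T_j'(x_j)$.

\textbf{User Cost:} With $c_{ii}=0$ and $c_{ij}=c$ for $j\ne i$, the cost of user $i$ is
\[
J_i(\x)=\sum_j x^i_j\,(c_{ij}+\ell_j).
\]
His marginal cost on link $j$, and the marginal cost that he imposes there on the others, are
\[
m^i_j=c_{ij}+\ell_j+x^i_jg_j,\qquad e^i_j=(x_j-x^i_j)\,g_j .
\]

\textbf{Degree of Cooperation (DoC):} Following \cite{aae,am}, a user whose DoC is the probability vector $\alpha$ minimizes the perceived cost $\sum_r\alpha_rJ_r$. This is convex in his own strategy. So a strategy is a best response exactly when it uses only links of least perceived marginal cost. We say that user $i$ has \emph{weight} $a\ge0$ if he minimizes $J_i+a\sum_{r\ne i}J_r$, which is a DoC up to scaling. His perceived marginal cost is then
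\begin{equation}\label{e:K}
K^i_j=m^i_j+a\,e^i_j=c_{ij}+\ell_j+a\,x_jg_j+(1-a)\,x^i_jg_j .
\end{equation}
A user of weight $0$ is \emph{selfish}.

\subsection*{Nash equilibrium}

An equilibrium is a profile in which every user best responds for his perceived cost. The following fact is known \cite{rosen,ors}; the Appendix recalls the short argument.

\begin{lma}\label{l:unique}
If every user has a weight in $[0,1)$, there is exactly one equilibrium.
\end{lma}

\textbf{Price of Anarchy:} Let $\xs$ be the equilibrium of selfish users, and let $\OPT=\min_\x\sum_iJ_i(\x)$. The PoA is $P=\sum_iJ_i(\xs)/\OPT$.

\begin{definition}[VoU \cite{am}]
$\VoU(i)=J_i(\xs)/\inf J_i(\x)$. The infimum is over all DoC vectors of user $i$ and all resulting equilibria $\x$, the other users being selfish.
\end{definition}

Selfishness is one of the DoC vectors, so $\VoU(i)\ge1$.

\section{Motivating Example}\label{s:ex}

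In \cite{am} the altruist becomes a ``load taker'': he exports nothing and accepts whatever is sent to him. Under the elbow latency the other user then sends very little, and with two users this gives $\VoU\ge P/2$. Under other latencies the same strategy can be ruinous.

\textbf{Example:} Let $n=2$, $c=2000$ and $T_1(x)=T_2(x)=e^{g(x-1)}$, with $g$ large. At the optimum nobody exports and each user pays $1$. Selfish users each export $(1-c/g)/2$ and pay almost $1001$.

Suppose instead that link 1 has latency $\lambda\ge1$, so that link 2 has latency $1/\lambda$. The marginal costs of user 2 are equal when he exports $q$ and user 1 exports $p$, where
\[
q=\frac{g/\lambda-c-\lambda+1/\lambda}{g\lambda+g/\lambda},\qquad p=q-\frac{\ln\lambda}{g}.
\]
As $g\to\infty$, both tend to $1/(1+\lambda^2)$, uniformly for bounded $\lambda$. A load taker has $p=0$, so his cost $\lambda$ tends to infinity with $g$.

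Partial restraint does work. For fixed $\lambda$ the cost of user 1 tends to $\lambda+(c-\lambda+1/\lambda)/(1+\lambda^2)$, which is about $23.7$ at $\lambda=16$. By Lemma \ref{l:path} below, a suitable weight makes this profile an equilibrium. Hence $\VoU>42$ for large $g$. The altruist lets his own link become congested enough to repel most foreign traffic, and keeps exporting a little. We show next that such a compromise exists for every latency in our class.

\section{Symmetric Game}\label{s:sym}

In this section all local links have the same latency $T$, so all users have the same VoU. We choose the unit of cost so that $T(1)=1$, and put
\[
g=T'(1),\qquad \varphi=1-c/g .
\]

\subsection*{Selfish Routing Game}

Since $xT(x)$ is convex, the profile without exports is optimal and $\OPT=n$. If $c\ge g$, this profile is also the selfish equilibrium and $P=1$. If $c<g$, let each user send $\varphi/n$ to each other link. All his marginal costs are then equal, so this is $\xs$, as in \cite{kameda}. In this case
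\begin{equation}\label{e:P}
J_i(\xs)=P=1+kc\varphi/n>1 .
\end{equation}

\subsection*{Altruistic Routing Game}

Assume $c<g$. We describe a path of equilibria along which user 1 gradually withdraws his exports. In this section the other users are selfish. For use in Section \ref{s:choice}, we allow them a common weight $a\in[0,\varphi)$ and put $b=1-a$.

For $t\in[0,1)$, let $\ell_+,g_+$ be the values of $T,T'$ at $1+t$, and let $\ell_-,g_-$ be their values at $1-t/k$. Define
\begin{equation}\label{e:path}
\begin{aligned}
D&=\ell_+-\ell_-, & H&=D+a\big[(1+t)g_+-(1-t/k)g_-\big],\\
q&=\frac{bg_--c-kH}{b\,(g_-+kg_+)},\qquad & p&=kq-t .
\end{aligned}
\end{equation}

\begin{lma}\label{l:path}
We have $p(0)>0$, and $p$ has a first zero $t^*\in(0,1)$. There is a continuous function $a_1\ge0$ on $[0,t^*]$, with $a_1(0)=a$, such that the following holds. If user 1 has weight $a_1(t)$ and the others have weight $a$, there is an equilibrium in which user 1 exports $p(t)$ and pays
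\[
C(t)=\ell_++p\,(c-D).
\]
\end{lma}

\begin{prop}[Square-root law]\label{p:law}
In an LB network with identical local links and $P>1$, we have $\VoU\le P$. If $P\ge2n+1$, then also
\[
\VoU\ \ge\ \frac{P}{\sqrt{2n(P-1)}}\ >\ \sqrt{\frac{P}{2n}} .
\]
\end{prop}

The lower bound rests on the following observation. Along the path, the others keep sending traffic to the altruist only if their own links remain steep relative to his. But then their latencies fall quickly as his rises, and a latency cannot fall below zero. The proof integrates this constraint. The upper bound says that no strategy brings a user below his share of the optimal cost.

\begin{prop}[Tightness]\label{p:tight}
Fix $n\ge2$ and $P\ge2n+1$. Over all $n$-user LB networks with identical local links and PoA equal to $P$, the supremum of the VoU is $P$, and
\[
\frac{P}{\sqrt{2n(P-1)}}\ \le\ \inf\VoU\ \le\ \frac{P}{\sqrt{2n(P-1)}-n+1}.
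\]
For $n=2$ the infimum is exactly $\dfrac{P}{2\sqrt{P-1}}$.
\end{prop}

The two bounds on the infimum are within a factor $2$ of each other, and their ratio tends to $1$ as $P/n\to\infty$. The extremal latency is shaped so that whatever the altruist saves on cross links he loses to congestion. Our upper bounds on the VoU use only that the other users best respond. So in these worst cases a commitment to an arbitrary routing strategy obeys the same bounds.

\section{VoU for Non-Identical Links}\label{s:het}

The analysis above depends on symmetry, and one might suspect that the law does too. We now let $T_1,\dots,T_n$ be unrelated. The optimum may then use cross links, and we have no closed form for the equilibria. The law survives with the same dependence on $P$ and $n$.

\begin{prop}\label{p:het}
In any LB network with $P\ge5n^2$, a user $i$ of largest cost at the selfish equilibrium has
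\[
\VoU(i)\ \ge\ \frac15\sqrt{\frac Pn}.
\]
Hence every LB network satisfies $P\le\max\{5n^2,\ 25\,n\max_i\VoU(i)^2\}$.
\end{prop}

The proof fixes a target latency for the altruist's link. It then finds his export and his DoC together by a fixed point argument, and bounds the traffic that his link attracts. The second inequality can be read as an efficiency guarantee: if nobody has much to gain from altruism, the selfish equilibrium is within a bounded factor of optimal, however steep the latencies are.

\section{Strategic Choice of Altruism}\label{s:choice}

By Proposition \ref{p:tight}, a lone altruist may still pay about $\sqrt{2nP}$ times his share of the optimum. But with identical links the reward is open to every user. Consider therefore the \emph{choice game}. The users simultaneously commit to weights $a_i\in[0,1)$, so each continues to value his own cost above anyone else's. They then play the unique equilibrium of Lemma \ref{l:unique}. Each judges the result only by his actual cost $J_i$.

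\begin{prop}\label{p:choice}
Consider an LB network with identical local links and $P>1$.
\begin{enumerate}
\item[(a)] The weights $a_1=\dots=a_n=\varphi$ form a Nash equilibrium of the choice game, and the resulting routing is socially optimal.
\item[(b)] The choice game has no other symmetric pure equilibrium.
\item[(c)] For $n=2$, every pure equilibrium of the choice game has total cost at most $2\,\OPT$.
\end{enumerate}
\end{prop}

The number $\varphi$ is the least common weight at which the optimum is a routing equilibrium. Up to parametrization, it is the selfishness level of Apt and Sch\"afer \cite{as}. Self-interest therefore selects just the amount of altruism that efficiency requires. Below that level a user gains by exporting less. Above it he gains by exporting a little, because nobody retaliates.

\section{Concluding Remarks and Perspective}\label{s:end}

In load balancing with equal demands and a constant cross latency, the benefit of altruism found in \cite{am} does not depend on a special local latency. A large PoA guarantees it, at the rate $\sqrt{P/n}$. With identical links, symmetric competition for this benefit removes the inefficiency altogether.

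As in \cite{am}, commitments are assumed credible, and the VoU refers to the altruist's best equilibrium when there are several. We have not determined the exact infimum in Proposition \ref{p:tight} for $n\ge3$, nor bounded the asymmetric equilibria of the choice game for $n\ge3$. Unequal demands and congestible cross links are also outside our results.

\begin{thebibliography}{99}\small
\bibitem{ors} A. Orda, R. Rom and N. Shimkin, ``Competitive routing in multiuser communication networks,'' \emph{IEEE/ACM Trans. Networking}, vol. 1, 1993.
\bibitem{kp} E. Koutsoupias and C. Papadimitriou, ``Worst-case equilibria,'' in \emph{Proc. STACS}, 1999.
\bibitem{rs} T. Roughgarden and F. Schoppmann, ``Local smoothness and the price of anarchy in splittable congestion games,'' \emph{J. Economic Theory}, vol. 156, 2015.
\bibitem{harks} T. Harks, ``Stackelberg strategies and collusion in network games with splittable flow,'' \emph{Theory of Computing Systems}, vol. 48, 2011.
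\bibitem{kameda} H. Kameda and O. Pourtallier, ``Paradoxes in distributed decisions on optimal load balancing for networks of homogeneous computers,'' \emph{J. ACM}, vol. 49, 2002.
\bibitem{aae} A. P. Azad, E. Altman and R. El-Azouzi, ``From altruism to non-cooperation in routing games,'' arXiv:0808.4079.
\bibitem{am} A. P. Azad and J. Musacchio, ``Unilateral altruism in network routing games with atomic players,'' arXiv:1108.1233.
\bibitem{ck} P.-A. Chen and D. Kempe, ``Altruism, selfishness, and spite in traffic routing,'' in \emph{Proc. ACM EC}, 2008.
\bibitem{ckks} P.-A. Chen, B. de Keijzer, D. Kempe and G. Sch\"afer, ``The robust price of anarchy of altruistic games,'' arXiv:1112.3680.
\bibitem{klo} Y. A. Korilis, A. A. Lazar and A. Orda, ``Achieving network optima using Stackelberg routing strategies,'' \emph{IEEE/ACM Trans. Networking}, vol. 5, 1997.
\bibitem{gp} P. W. Goldberg and P. Polpinit, ``The price of selfish Stackelberg leadership in a network game,'' arXiv:0711.1242.
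\bibitem{lkc} J. Letchford, D. Korzhyk and V. Conitzer, ``On the value of commitment,'' \emph{Autonomous Agents and Multi-Agent Systems}, vol. 28, 2014.
\bibitem{rot} J. J. Rotemberg, ``Human relations in the workplace,'' \emph{J. Political Economy}, vol. 102, 1994.
\bibitem{bg} H. Bester and W. G\"uth, ``Is altruism evolutionarily stable?'' \emph{J. Economic Behavior and Organization}, vol. 34, 1998.
\bibitem{rosen} J. B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol. 33, 1965.
\bibitem{as} K. R. Apt and G. Sch\"afer, ``Selfishness level of strategic games,'' \emph{J. Artificial Intelligence Research}, vol. 49, 2014.
\end{thebibliography}

\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{l:unique}}

The strategy sets are compact and convex, and each perceived cost is continuous and convex in the user's own strategy. So an equilibrium exists \cite{rosen}.

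Suppose $\x\ne\mathbf y$ are equilibria. There are a user $i$ and links $j,l$ with
\[
x_j\ge y_j,\quad x^i_j>y^i_j,\qquad x_l\le y_l,\quad x^i_l<y^i_l .
\]
This is clear if all loads agree. Otherwise, take a user whose total flow on $\{j:x_j>y_j\}$ is larger in $\x$ than in $\mathbf y$. By \eqref{e:K} and the equilibrium conditions,
$K^i_j(\mathbf y)<K^i_j(\x)\le K^i_l(\x)\le K^i_l(\mathbf y)\le K^i_j(\mathbf y)$, a contradiction. \qed

\subsection*{B. Proof of Lemma \ref{l:path}}

Since $a<\varphi$, we have $q_0:=q(0)=\frac1n\big(1-\frac c{bg}\big)>0$. From $g_-\le g\le g_+$ we get $H\ge D\ge0$ and
\begin{equation}\label{e:q}
q\le q_0-\frac{kD}{b\,(g_-+kg_+)} .
\end{equation}
Thus $p\le kq_0-t$, and the first zero satisfies $t^*\le kq_0<1$.

Fix $t\in[0,t^*]$, so that $q=(p+t)/k>0$, and let $w=(bqg_++H)/(bg_-)$. User 1 sends $p/k$ to each other link. Each user $i\ge2$ sends $q$ to link 1, sends $w+c/(bg_-)$ to link $i$, and sends $w$ to each of the remaining $k-1$ links. These amounts sum to $1$ by the definition of $q$. Link 1 has load $1-p+kq=1+t$, and every other link has load $1-t/k$. By the choice of $w$, all the perceived marginal costs \eqref{e:K} of a user $i\ge2$ are equal, so he best responds.

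For user 1 and any $j\ge2$,
\begin{align*}
m^1_1-m^1_j&=D+(1-p)g_+-pg_-/k-c\ \ge\ g(1-nq_0)-c=ac/b,\\
e^1_j-e^1_1&=(1-q)g_--kqg_+=(c+kH)/b>0 .
\end{align*}
The first line is an equality at $t=0$. Let $a_1(t)$ be the ratio of the first difference to the second. It is continuous and nonnegative, with $a_1(0)=a$, and it makes all the $K^1_j$ equal. So the profile is an equilibrium, and user 1 pays $(1-p)\ell_++p(c+\ell_-)=C(t)$. \qed

\subsection*{C. Proof of Proposition \ref{p:law}}

\textbf{Lower bound.} Use Lemma \ref{l:path} with $a=0$, so that $H=D$. Put $R=\sqrt{2n(P-1)}$. By \eqref{e:P} and $P-1\ge2n$,
\[
R^2/2=kc\varphi,\qquad 2n\le R\le P-1\le kc/n .
\]
It suffices to find $t\in[0,t^*]$ with $C(t)\le R$. Suppose there is none. Then $\ell_+(t^*)=C(t^*)>R$, so $\ell_+(t_1)=R$ for some $t_1\in(0,t^*)$. On $[0,t_1]$ we have $D\le R\le kc/n$.

Let $\kappa=kg_-/(g_-+kg_+)$. Convexity gives $D\le t(g_++g/k)$, and so
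\[
\kappa D\le t\,\frac{kg_+g_-+gg_-}{kg_++g_-}\le tg .
\]
Also $kq=\kappa\big(1-(c+kD)/g_-\big)\le\kappa(\varphi-kD/g)$. Together these give $p\le\kappa(\varphi-nD/g)$. Hence on $[0,t_1]$,
\[
R-\ell_+<p(c-D)\le\kappa\Big(c\varphi-D-\frac{D(kc-nD)}g\Big)\le\kappa\,(c\varphi-D).
\]
Multiply by $g_-+kg_+$ and rearrange, using $kD\ge D$:
\[
k(R-\ell_+)g_+<g_-\big(kc\varphi-D-(R-\ell_+)\big)=g_-\big(R^2/2-R+\ell_-\big).
\]
Now $d\ell_+/dt=g_+$ and $d\ell_-/dt=-g_-/k$. Dividing by $k$ and integrating over $[0,t_1]$, we obtain
\[
\frac{(R-1)^2}2<\int_{\ell_-(t_1)}^1\Big(\frac{R^2}2-R+\ell\Big)d\ell\le\int_0^1\Big(\frac{R^2}2-R+\ell\Big)d\ell=\frac{(R-1)^2}2 .
\]
The second inequality uses $\ell_-\ge0$ and $R\ge2$. This is a contradiction.

\textbf{Upper bound.} Let $\x$ be any profile in which users $2,\dots,n$ best respond selfishly. We show that $J_1(\x)\ge1$. Put $\theta=c/g<1$ and $u_j=x_j-1$, so that $\sum_ju_j=0$. We claim that
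\begin{equation}\label{e:cheb}
\sum_jx^i_ju_j\le\theta u_i\qquad(i\ge2).
\end{equation}

Suppose first that $u_i<0$ and $x^i_i<\theta$. Then $m^i_i<\ell_i+c$, so every other link $j$ that $i$ uses has $\ell_j<\ell_i$, and hence $u_j<u_i$. The left side of \eqref{e:cheb} is then at most $u_i\le\theta u_i$.

Otherwise, put $v_i=x^i_i-\theta$ and $v_j=x^i_j$ for $j\ne i$. Then $c_{ij}+gx^i_j=c+gv_j$ for all $j$, and $v_j\ge0$ whenever $u_j<0$. Consider links with $u_j<0<u_l$. If $x^i_l=0$, then $v_l\le0\le v_j$. If $x^i_l>0$, then $m^i_l\le m^i_j$, and since $\ell_l\ge\ell_j$ and $g_l\ge g\ge g_j$, again $v_l\le v_j$. So there is a number $\gamma$ with $(v_j-\gamma)u_j\le0$ for all $j$. Summing over $j$ gives \eqref{e:cheb}.

Now sum \eqref{e:cheb} over $i\ge2$. Since $\sum_jx_ju_j=\sum_ju_j^2\ge0$, we get $\sum_jx^1_ju_j\ge\theta u_1$. By convexity $\ell_j\ge1+gu_j$, so
\[
J_1(\x)\ge1+cu_1+c(1-x^1_1)=1+c(x_1-x^1_1)\ge1 .
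\]
With \eqref{e:P}, this gives $\VoU\le P$. \qed

\subsection*{D. Proof of Proposition \ref{p:tight}}

Put $c_0=n(P-1)/k$ and $R=\sqrt{2n(P-1)}=\sqrt{2kc_0}$. By \eqref{e:P}, the PoA equals $P$ exactly when $c(1-c/g)=c_0$.

\textbf{Supremum.} Take $c=2c_0$, $g=4c_0$ and a small $\delta>0$. Let $T(1)=1$, and let $T'$ equal $\delta$ on $[0,1-\delta]$, equal $g$ on $[1,n]$, and be affine in between. This is an admissible latency for small $\delta$. In \eqref{e:path} with $a=0$ we have $q(k\delta)<0$, so $t^*<k\delta$ and $C(t^*)\le1+gk\delta$. Hence $\VoU\to P$ as $\delta\to0$.

\textbf{Infimum.} The lower bound is Proposition \ref{p:law}. For the upper bound, fix a number $B$ and a function $\sigma$ as follows:
\[
1<B<R,\quad\sigma(\zeta)=1-\zeta\quad(n=2);\qquad\quad 1<B<R-k,\quad\sigma(\zeta)=0\quad(n\ge3).
\]
In both cases $B<c_0/2$. For $n=2$ this holds because $R\le P-1=c_0/2$, and for $n\ge3$ because $\sqrt{2kc_0}\le k+c_0/2$. Given $0<\varepsilon<B-1$, we construct a network with PoA $P$ in which $J_1\ge B-2\varepsilon$ whenever the other users best respond selfishly. Letting $\varepsilon\to0$ and $B$ tend to its upper limit then proves the proposition.

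\emph{The latency.} For $\zeta\ge0$ define
\[
\tau(\zeta)=B-\Big[(B-1)^2-2\int_0^\zeta\big(c_0-B+\sigma(s)\big)\,ds\Big]^{1/2}.
\]
The bracket decreases on $[0,k]$. At $\zeta=k$ it equals $B^2-R^2$ if $n=2$, and is at most $(B+k)^2-R^2$ if $n\ge3$. Both are negative, so $\tau(\zeta_0)=B-\varepsilon$ for some $\zeta_0\in(0,k)$. On $[0,\zeta_0]$,
\begin{equation}\label{e:ode}
(B-\tau)\,\tau'=c_0-B+\sigma,\qquad (B-\tau)\,\tau''=(\tau')^2+\sigma' .
\end{equation}
We have $\tau(0)=1$, $\tau'(0)>1$ and $\sigma'\ge-1$. So $\tau'$ is increasing on $[0,\zeta_0]$.

Keep this piece and extend it along its tangent to the right of $\zeta_0$. Moving left from $0$, let $\tau'$ fall continuously to $1$ over a very short interval, stay at $1$ until $-\zeta_0/k$, and then decay rapidly through positive values. Since $\zeta_0/k<1$, this can be done so that $\tau>0$ on $\mathbb R$ and
\begin{equation}\label{e:left}
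\tau'(-\zeta)\ge1,\qquad \tau(-\zeta)\ge1-\zeta-\varepsilon\qquad(0\le\zeta\le\zeta_0/k).
\end{equation}
For large $h$ put $T(x)=\tau(h(x-1))$, so that $g=h\tau'(0)$. Let $c$ be the smaller root of $c(1-c/g)=c_0$. Then the PoA is $P$, and $c\downarrow c_0$ as $h\to\infty$.

\emph{The cost of user 1.} Suppose that along a sequence $h\to\infty$ there are profiles with $J_1<B-2\varepsilon$ in which the others best respond. The export $p$ of user 1 satisfies $p<B/c_0<1/2$, and therefore $\ell_1<2B$. Let $l$ be a most loaded link other than link 1. Each $i\ge2$ has $x^i_lg_l\le c+\ell_1+x^i_1g_1$. Summing over $i$ gives
\begin{equation}\label{e:sum}
(x_l-p)\,g_l\le k(c+\ell_1)+(x_1-1+p)\,g_1 .
\end{equation}
If $x_1\le1$, then $x_l\ge1$, and \eqref{e:sum} gives $(1-2B/c_0)g\le k(c+2B)$. This fails for large $h$.

So $\zeta=h(x_1-1)$ is positive. It is bounded, because $1+\zeta\le\tau(\zeta)<2B$. Pass to a subsequence on which $p$ and $\zeta$ converge, and use the same letters for their limits. Since $x_l\ge1-(x_1-1)/k$, dividing \eqref{e:sum} by $h$ gives in the limit
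\[
(1-p)\,\tau'(-\zeta/k)\le p\,\tau'(\zeta).
\]
If $\zeta\ge\zeta_0$, then $\liminf J_1\ge(1-p)(B-\varepsilon)+pc_0\ge B-\varepsilon$. If $\zeta<\zeta_0$, then \eqref{e:ode} and \eqref{e:left} give $(1-p)(B-\tau(\zeta))\le p(c_0-B+\sigma(\zeta))$. For $n=2$ the latency of link 2 tends to $\tau(-\zeta)\ge\sigma(\zeta)-\varepsilon$, and for $n\ge3$ we have $\sigma=0$. Therefore
\[
\liminf J_1\ge(1-p)\tau(\zeta)+p\big(c_0+\sigma(\zeta)-\varepsilon\big)\ge B-\varepsilon .
\]
Both cases contradict $J_1<B-2\varepsilon$. \qed

\subsection*{E. Proof of Proposition \ref{p:het}}

Let user 1 have the largest selfish cost, $Q=J_1(\xs)\ge(P/n)\OPT$. Since $\VoU\ge1$, we may assume $P\ge25n$.

\textbf{1) Normalization.} Fix an optimal profile. Let $z_j$ be its loads, $L_j=T_j(z_j)$ its latencies and $X$ its total export. User $j$ exports at least $1-z_j$ in it, so $\sum_j(1-z_j)_+\le X$.

In $\xs$ the other users route only $n-1$ units. So user 1 could route his demand with every link $j$ that he uses at load at most $z_j$, a deviation familiar from parallel links (cf.\ \cite{harks}). This shows $Q\le\OPT+c$. Hence $c\ge\max\{24,5n-1\}\,\OPT$ and $X\le1/24$. It follows that
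\[
\OPT=\sum_jz_jL_j+cX\ge\tfrac{23}{24}\Big(\sum_jL_j+cX\Big).
\]
Choose the unit of cost so that $\sum_jL_j+cX=1$. Then
\begin{equation}\label{e:norm}
c\ge\max\{23,4n\},\qquad Q\ge\tfrac{23}{24}\,\tfrac Pn\ge23,\qquad z_j\ge1-1/c .
\end{equation}
We will find a DoC of user 1 and an equilibrium in which he pays at most $4.8\sqrt Q$. This suffices, because $\sqrt{23/24}\,/\,4.8>1/5$.

\textbf{2) Balanced profiles.} Call a profile \emph{balanced} if, for every $j$,
\begin{equation}\label{e:bal}
x_j\ge\min\{1,z_j\}-L_j/c .
\end{equation}
Inequality \eqref{e:bal} holds for $j$ whenever user $j$ best responds selfishly. To see this, suppose $d=\min\{1,z_j\}-x_j>0$. Then user $j$ exports, so $c\le m^j_j\le\ell_j+g_j$. As $d\le1$, convexity gives $L_j\ge\ell_j+dg_j\ge dc$.

Let $\x$ be balanced. Summing \eqref{e:bal} over $j\ne l$ gives
\begin{equation}\label{e:up}
x_l\le\min\{1,z_l\}+X+\sum_jL_j/c=\min\{1,z_l\}+1/c .
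\end{equation}
Suppose $\ell_l>1$. Since $L_l\le1$, the excess $t=x_l-z_l$ lies in $(0,1/c]$, and $g_l\ge(\ell_l-1)/t$. Over the links with $x_j<z_j$ we have $\sum(z_j-x_j)\ge t$ and $\sum(z_j-x_j)g_j\le\sum L_j\le1$. So one of them has $g_j\le1/t$. This link $j$ satisfies
\begin{equation}\label{e:flat}
\ell_j\le1,\qquad g_l\ge(\ell_l-1)\max\{c,g_j\}.
\end{equation}

For any two links with $\ell_l\ge\ell_j$, a selfish best responder $i$ satisfies
\begin{equation}\label{e:cmp}
x^i_lg_l\le x^i_jg_j\quad\text{if }i\ne l,\qquad\qquad x^i_lg_l\le x^i_jg_j+c\quad\text{if }i=l .
\end{equation}
Combine \eqref{e:up}--\eqref{e:cmp}. On a link $l$ with $\ell_l>1$, the selfish best responders other than user $l$ have total flow at most
\begin{equation}\label{e:imp}
(1+1/c)/(\ell_l-1),
\end{equation}
and all selfish best responders together have at most $(2+1/c)/(\ell_l-1)$. Such a link has $x_l>z_l\ge22/23$, and $(2+\frac1{23})/(\frac{22}{23}-\frac16)<3$. We conclude:
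\begin{itemize}
\item[$(*)$] In a balanced profile, a link has latency at most $4$ if all but at most $1/6$ unit of its flow comes from selfish best responders.
\end{itemize}
In particular, all local latencies in $\xs$ are at most $4$.

\textbf{3) A fixed point.} Put $M=1+2\sqrt Q\ge10$. Write $x^1=(1-p,p\omega)$, where $p\in[0,1]$ and $\omega$ is a probability vector on $\{2,\dots,n\}$. For $\beta\in[0,1]$ let $K_j=(1-\beta)m^1_j+\beta e^1_j$. Map $(p,\omega,\beta,x^2,\dots,x^n)$ to the set of all tuples $(\bar p,\bar\omega,\bar\beta,\bar x^2,\dots,\bar x^n)$ such that:
\begin{itemize}
\item $\bar p\in[0,1]$ maximizes $\bar p\,(\ell_1-M)$;
\item $\bar\omega$ is supported on the minimizers of $K_j$ over $j\ge2$;
\item $\bar\beta\in[0,1]$ maximizes $\bar\beta\,(K_1-\min_{j\ge2}K_j)$;
\item each strategy $\bar x^i$ is supported on the minimizers of $m^i_j$ over all $j$.
\end{itemize}
Each condition optimizes, over a simplex, a linear function whose coefficients are continuous in the argument. So the map has nonempty convex values and a closed graph, and Kakutani's theorem gives a fixed point. In the resulting profile $\x$, users $2,\dots,n$ best respond selfishly.

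\textbf{4) The case $p=0$.} Here $J_1(\x)=\ell_1\le M\le4.8\sqrt Q$. Since $x_1\ge1$, the profile is balanced, and $(*)$ gives $\ell_j\le4$ for $j\ge2$. It remains to find a DoC for which user 1 best responds.

If some user $i\ge2$ has $x^i_1=0$, let user 1 minimize $J_i$. His perceived marginal costs are $x^i_jg_j\ge0$, with the value $0$ on link 1. Otherwise $m^i_1\le m^i_j$ for all $i,j\ge2$. Summing over $i$ gives $e^1_1\le e^1_j+4k-c\le e^1_j$, and we let user 1 minimize $\sum_{i\ge2}J_i$. Either way $\x$ is an equilibrium.

\textbf{5) The case $p>0$: equilibrium.} Here $\ell_1\ge M$, so $x_1>z_1$ and $\x$ is balanced. Let $I=x_1-1+p$ be the flow of the other users on link 1. By \eqref{e:imp} and \eqref{e:norm},
\begin{equation}\label{e:I}
I\le\frac{1+1/c}{M-1},\qquad p\le I+\frac1c<\frac16 .
\end{equation}
As $p<1$, the fixed point has $\ell_1=M$. By $(*)$, $\ell_j\le4$ for $j\ge2$.

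Suppose $K_1>\min_{j\ge2}K_j$. Then $\beta=1$. But \eqref{e:cmp} gives $e^1_1\le e^1_j$ for all $j\ge2$, a contradiction. Suppose $K_1<\min_{j\ge2}K_j$. Then $\beta=0$. But the link $j$ given by \eqref{e:flat} for $l=1$ has
\[
m^1_j\le1+c+g_j\le1+\tfrac29g_1<M+(1-p)g_1=m^1_1,
\]
again a contradiction. So $K_1=\min_{j\ge2}K_j$, and user 1 uses only minimizers of $K_j$. Thus $\x$ is an equilibrium for the DoC proportional to $(1-\beta,\beta,\dots,\beta)$.

\textbf{6) The case $p>0$: cost.} We claim that
\begin{equation}\label{e:cI}
cI\le(4Q+15)/(M-1).
\end{equation}
If $c\le4Q$, this follows from \eqref{e:I}. So let $c>4Q$.

In $\xs$ every user exports at most $Q/c<1/4$. Let $G$ be the largest slope of a local link in $\xs$. The owner of that link uses it, so comparison with any other link gives $(1-Q/c)G\le c+4+(Q/c)G$. Hence
\[
G\le c+\frac{4+2Q}{1-2Q/c}\le c+4Q+8\le3c .
\]
Since $M>4$, link 1 has a larger load in $\x$ than in $\xs$. So some link $j\ge2$ has a smaller load, and in $\x$ it has $g_j\le G$ and $\ell_j\le4$. By \eqref{e:cmp},
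\[
(I-x^j_1)\,g_1\le(x_j-x^j_j)\,g_j .
\]
If user $j$ exports nothing, this reads $Ig_1\le(x_j-1)g_j$. If he exports, then $m^j_j\ge c+x^j_1g_1$, whether or not $x^j_1>0$. Adding this to the last display gives $Ig_1\le(x_j-1)g_j+g_j+\ell_j-c$. In both cases \eqref{e:up} yields $Ig_1\le G/c+4Q+12\le4Q+15$. By \eqref{e:flat}, $g_1\ge(M-1)c$, and \eqref{e:cI} follows.

All local latencies in $\x$ are at most $M$. So \eqref{e:I}, \eqref{e:cI} and $Q\ge23$ give
\[
J_1(\x)\le M+cI+1\le4\sqrt Q+2+\frac{15}{2\sqrt Q}\le4.8\sqrt Q .
\]
This completes the proof. \qed

\subsection*{F. Proof of Proposition \ref{p:choice}}

We use the normalization of Section \ref{s:sym}. For a common weight $a$, put $b=1-a$. Without exports, $K^i_j-K^i_i=c-bg$ for $j\ne i$. So for $a\ge\varphi$ the routing equilibrium is the social optimum, and each user pays $1$.

\textbf{Part (a).} Let users $2,\dots,n$ best respond with weight $a=\varphi$, so that $bg=c$. Let user 1 play any strategy, with export $p$. We show that every local latency is at least $1-cp$, which gives $J_1\ge1$. This is clear if all loads equal $1$.

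Otherwise, a least loaded link $j$ has $x_j<1$, so user $j$ exports to some link $l$. If $j\ge2$, then $bx^j_jg_j<c$ and $x_j\le x_l$ give $K^j_j<K^j_l$, which is impossible. So link 1 is the least loaded.

Take a link $l$ with $x_l>1$, and let $S$ be the nonempty set of users $i\ge2$ who use it. Put $E=\ell_l-\ell_1+ag(x_l-x_1)>0$. For $i\in S$, the inequalities $K^i_l\le K^i_1$ and $g_l\ge g\ge g_1$ give
\[
E+c\,(x^i_l-x^i_1)\le c-c_{il}.
\]
Sum over $S$. The right sides total at most $c$, while $\sum_Sx^i_l\ge x_l-p$ and $\sum_Sx^i_1\le x_1-1+p$. Hence $E+c(x_l-x_1)\le2cp$. Since $ag+c=g$, convexity gives
\[
2cp\ge\ell_l-\ell_1+g(x_l-x_1)\ge(1-\ell_1)+g(1-x_1)\ge2(1-\ell_1),
\]
as required.

\textbf{Part (b).} Suppose all users choose $a<\varphi$. By Lemmas \ref{l:unique} and \ref{l:path}, user 1 pays $C(0)$. For small $t>0$ he can obtain $C(t)$ by choosing $a_1(t)\in[0,1)$. As $t\downarrow0$ we have $D=ngt/k+o(t)$, so \eqref{e:q} gives $p(t)-p(0)\le-(k/b+1)t+o(t)$. Using $g(1-nq_0)=c/b$, we find
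\[
C(t)-C(0)=(\ell_+-1)-pD+c\big(p(t)-p(0)\big)\le\frac{ct}b-\Big(\frac kb+1\Big)ct+o(t).
\]
This is negative for small $t$.

Suppose all users choose $a>\varphi$. Let user 1 send $\varepsilon/k$ to each other link. For small $\varepsilon$ the others still best respond by exporting nothing, because $c>bg$. User 1 best responds at the weight $(m^1_1-m^1_j)/(e^1_j-e^1_1)$, which tends to $\varphi\in(0,1)$ as $\varepsilon\to0$. Choosing that weight, he pays $1-(g-c)\varepsilon+o(\varepsilon)<1$.

\textbf{Part (c).} Let $(a_1,a_2)$ be an equilibrium of the choice game, let $b_i=1-a_i$, and let $p_1,p_2$ be the resulting exports. Label the users so that $t=p_2-p_1\ge0$. Then $x_1=1+t$ and $D=\ell_1-\ell_2\ge0$. Put
\[
A_1=(1-p_1)g_1-p_1g_2,\qquad A_2=(1-p_2)g_2-p_2g_1 .
\]
Then $A_1-A_2=x_1g_1-x_2g_2\ge0$, and
\begin{equation}\label{e:two}
K^1_1-K^1_2=A_1-a_1A_2-(c-D),\qquad K^2_2-K^2_1=A_2-a_2A_1-(c+D).
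\end{equation}

We first show that $p_1=0$. Suppose $p_1>0$. Then user 2 exports, so $b_2A_2\ge A_2-a_2A_1\ge c+D>0$. Hence $A_1\ge A_2>0$ and $p_1\le p_2<1$. Both users therefore use both links, and both expressions in \eqref{e:two} vanish. This gives $c-D>0$ and
\begin{equation}\label{e:2c}
b_2A_1+b_1A_2=2c .
\end{equation}

Increase $t$ by a small $\varepsilon$, and adjust $p_1$ and $p_2=p_1+t$ so that user 2 remains indifferent. His condition,
\[
(1-p_2+a_2p_1)\,g_2-\big(p_2+a_2(1-p_1)\big)\,g_1=c+D,
\]
is affine in $p_1$ with slope $-b_2(g_1+g_2)$, so the adjustment is continuous in $\varepsilon$. The slope $g_1$ does not fall, $g_2$ does not rise, and $D$ grows by $(g_1+g_2)\varepsilon+o(\varepsilon)$. So the changes in the exports satisfy $\Delta p_2-a_2\Delta p_1\le-\varepsilon+o(\varepsilon)$, that is, $\Delta p_1\le-2\varepsilon/b_2+o(\varepsilon)$.

User 1 obtains the new profile by choosing the weight $(A_1+D-c)/A_2$, evaluated there. This weight is close to $a_1$, and its numerator has increased from $a_1A_2\ge0$. So it lies in $[0,1)$. His cost $\ell_1+p_1(c-D)$ changes by at most
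\[
\big(A_1-2(c-D)/b_2\big)\,\varepsilon+o(\varepsilon).
\]
As he cannot gain, $b_2A_1\ge2(c-D)$. The argument used only that both users use both links and that $A_1$, $A_2$, $c\pm D$ are positive. So it applies to user 2 as well, and gives $b_1A_2\ge2(c+D)$. The sum of these two inequalities contradicts \eqref{e:2c}.

Thus $p_1=0$ and $A_1=g_1$. If $t=0$, the routing is optimal. If $t>0$, then \eqref{e:two} gives $c+D\le A_2\le g_2$ and $g_1\le c-D+a_1A_2\le2g_2$. Let $\delta=1-\ell_2\le1$. By convexity $tg_2\le\delta$, and $\ell_1-1\le tg_1\le2\delta$. The total cost is therefore
\[
\ell_1+\ell_2+t(c+D)\le(1+2\delta)+(1-\delta)+\delta\le4=2\,\OPT .
\]
This completes the proof. \qed

\end{document}
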